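# Strict Feasibility Yields Unique Optimal Safe Trajectories for Analytic Barrier Functions of Fully Actuated Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control-affine systems, we study the feedback that minimizes a strongly convex cost subject to finitely many strictly feasible control barrier function constraints. This feedback need not be Lipschitz and, for nonsmooth barriers, need not be continuous. We prove that the closed loop nevertheless has unique Carathéodory solutions, which depend continuously on the initial state. The data must be real analytic, and each barrier must be a maximum of finitely many analytic functions of a fully actuated output and an exogenous state. No rank condition on the constraint gradients is needed. If the barriers themselves are analytic, solutions are also unique backward in time and switch finitely often on compact time intervals. Uniqueness can fail for $C^\infty$ data. Among analytic systems whose input matrix has constant rank at least two, we characterize those for which every such problem with analytic barriers has unique solutions.

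## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into inequalities on the input, which are usually enforced by solving a convex program at each state [2]. Several obstacles or agents lead to many barriers, or to nonsmooth combinations of them [3]. Ghanbarpour, Isaly, Sanfelice, and Dixon [1] give conditions under which such a program, posed over a continuously varying subset of the safe inputs, produces a continuous safe feedback. Continuity gives existence of closed-loop solutions. It leaves open whether the optimal law determines the motion, and how the motion depends on the chosen subset.

Uniqueness is normally deduced from Lipschitz continuity of the feedback. The latter holds when the active constraint gradients are independent, or under strict feasibility and a constant rank condition [5]; see the survey [6] and the recent work [7]. Robinson [4] showed that strict feasibility alone does not suffice, and [6, Example 4.2] uses his polynomial program to build a closed loop with several solutions. The design in [8] recovers Lipschitz continuity by shrinking the feasible set, at the expense of optimality. Analyticity is known to give uniqueness in impact mechanics [9] and to exclude Zeno behavior in differential variational systems [10]. Those results assume independent constraints or strong regularity, both of which can fail here.

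We consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\Omega,\quad u\in\mathbb R^m,\tag{1}$$
where $\Omega\subset\mathbb R^n$ is open, under the feedback
$$\kappa^*(x)=\arg\min\{\mathcal L(x,u):u\in D(x)\}.\tag{2}$$
Here $D(x)$ collects the inputs allowed by the CBF conditions. We prove uniqueness without modifying (2), by using the fact that each constraint bounds the time derivative of a function.

**Contributions.** The positive results assume analytic data, a strongly convex cost, strict feasibility, and barriers that are finite maxima of analytic functions of a fully actuated output and an exogenous state.

1. Theorem 1 gives existence and uniqueness of Carathéodory solutions under (2). For analytic barriers, it also gives backward uniqueness and rules out Zeno switching.
2. Theorem 2 gives continuous dependence on the initial state. It also shows that continuous designs of the type in [1] converge to the same optimal motion whenever their constraint sets exhaust $D$.
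3. Theorem 3 shows, for input matrices of constant rank at least two, that uniqueness for all analytic barriers is equivalent to a Lie bracket condition. Examples 2 and 3 show that analyticity cannot be weakened to smoothness, and that maxima cannot be replaced by minima.

The plan of constructing a power series solution and comparing every other solution with it follows Ballard [9], as does the use of accumulating bumps in a counterexample. Solving complementarity problems in an ordered field of functions is an idea from [11]. Our comparison curve solves a sweeping process, a notion due to Moreau [12]. The new steps are its construction when the gradients are dependent and change rank, and the comparison in Lemma 4.

Section II contains preliminaries, and Section III states the assumptions. Uniqueness is proved in Section IV and convergence in Section V. Section VI treats necessity and gives examples.

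**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\partial_C$ for the Clarke generalized gradient, and $[\cdot,\cdot]$ for the Lie bracket. The columns of $g$ are $g_1,\dots,g_m$. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries

### A. Basic Definitions

Analytic means real analytic. A function is analytic on a closed interval if it has an analytic extension to a neighborhood of that interval.

**Definition 1** (Formal series). Let $\mathbb K$ be the field of real formal Laurent series in $t$ with finitely many negative powers. The *order* of a nonzero series is its lowest exponent. The series is *positive* if the corresponding coefficient is positive. We write $s_k\to s$ if the order of $s_k-s$ tends to infinity.

Thus $\mathbb K$ is an ordered field, and limits preserve nonnegativity. A convergent series in $\mathbb K$ is called *meromorphic*. We use two elementary properties.

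- **(P1)** A meromorphic function has constant sign for small $t>0$. If it is $O(t^{k-1/2})$ for an integer $k\ge0$, then it is analytic and $O(t^k)$.
- **(P2)** If $c$ is analytic, $c(0)=0$, and $c\ge0$ for small $t>0$, then $\dot c\ge0$ for small $t>0$.

### B. Closed-Loop Systems

**Definition 2** (Solution). Given a feedback $\kappa$, a *solution* of
$$\Sigma_\kappa:\quad\dot x=f(x)+g(x)\kappa(x)$$
is a locally absolutely continuous curve in $\Omega$ that satisfies the equation almost everywhere and along which $\kappa$ is measurable. It is *maximal* if it has no proper forward extension.

These are Carathéodory solutions. We make no claim about Filippov or sampled solutions of a discontinuous feedback.

## III. CBFs and the Optimal Safe Control Law

Let $b_1,\dots,b_N:\Omega\to\mathbb R$, and partition their indices into groups $I_1,\dots,I_M$. The barriers are
$$B_j:=\max_{i\in I_j}b_i.$$
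Given rates $\alpha_j:\mathbb R\to\mathbb R$, we impose the Clarke-gradient condition used in [1], with a rate term:
$$D(x):=\{u:\langle\zeta,f(x)+g(x)u\rangle+\alpha_j(B_j(x))\le0\quad\forall\zeta\in\partial_CB_j(x),\ \forall j\}.$$
An index $i\in I_j$ is *active* at $x$ if $b_i(x)=B_j(x)$. Let $\mathcal A(x)$ be the set of active indices, and put
$$G_i(x,u):=\langle\nabla b_i(x),f(x)+g(x)u\rangle+\alpha_j(b_i(x)),\qquad i\in I_j.$$
For smooth $b_i$, the set $\partial_CB_j(x)$ is the convex hull of the active gradients [14, Proposition 2.3.12]. Hence
$$D(x)=\{u:G_i(x,u)\le0\quad\forall i\in\mathcal A(x)\}.$$
Singleton groups give the usual program with $N$ barrier constraints.

**Assumption 1.** The maps $f,g,b_i,\alpha_j,\mathcal L$ are analytic, and $\nabla^2_{uu}\mathcal L\succeq\mu I$ on $\Omega\times\mathbb R^m$ for some $\mu>0$.

**Assumption 2.** At each $x\in\Omega$ there is a *strictly feasible* input, that is, some $u$ with $G_i(x,u)<0$ for all $i\in\mathcal A(x)$.

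**Assumption 3.** Near each $x_0\in\Omega$ there are analytic maps $h,\omega,\sigma,\beta_i$ such that

1. $(\partial h/\partial x)\,g$ has full row rank;
2. $(\partial\omega/\partial x)(f+gu)=\sigma(\omega)$ for all $u$;
3. $b_i=\beta_i(h,\omega)$ for all $i\in\mathcal A(x_0)$.

We call $h$ a *fully actuated output* and $\omega$ an *exogenous state*. Either may be absent. The number of functions $\beta_i$ and the ranks of their gradients are arbitrary.

**Remark 1.** Assumption 3 holds with $h=x$ when $g$ has full row rank. It also holds for barriers on the look-ahead point of a unicycle, and for barriers on $p+\tau\dot p$, $\tau>0$, when $p$ is the configuration of a fully actuated mechanical system. Adding states covers three further cases.

- A clock $\omega$ allows moving obstacles.
- A bound $\langle c,\dot h\rangle\le\rho$ is the condition for the barrier $\langle c,h\rangle-\rho\omega$ with rate zero, where $\omega$ is a clock.
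- A soft constraint $\langle a(x),u\rangle+c(x)\le\delta$ with analytic coefficients and penalty $\delta^2$, such as a relaxed Lyapunov constraint, is the condition for the barrier $p$ with rate zero. Here $\dot p=\langle a,u\rangle+c-\delta$, and the output $(h,p)$ is fully actuated by $(u,\delta)$.

General hard input constraints are not covered.

**Lemma 1.** *Under Assumptions 1 and 2, $\kappa^*$ is well defined and locally bounded, and $V(x):=\mathcal L(x,\kappa^*(x))$ is upper semicontinuous. The restriction of $\kappa^*$ to each level set of $\mathcal A$ is continuous. In particular, $\kappa^*$ is Borel, and it is continuous if all groups are singletons.*

*Proof.* Strong convexity gives a unique minimizer. Since $\mathcal A(x')\subset\mathcal A(x)$ for $x'$ near $x$, an input $\bar u$ that is strictly feasible at $x$ remains so nearby. Therefore $V(x')\le\mathcal L(x',\bar u)$ and
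$$|\kappa^*(x')-\bar u|\le\tfrac2\mu|\nabla_u\mathcal L(x',\bar u)|.$$
Strictly feasible inputs are dense in $D(x)$, so $V$ is upper semicontinuous. If $x_k\to x$ with $\mathcal A(x_k)=\mathcal A(x)$, every limit point of $\kappa^*(x_k)$ is feasible at $x$ and costs at most $V(x)$. It thus equals $\kappa^*(x)$. ∎

## IV. Sufficient Conditions for Uniqueness

Throughout this section, Assumptions 1–3 hold. We fix $x_0\in\Omega$ and retain only the indices in $\mathcal A(x_0)$.

### A. A Normal Form

Choose a constant matrix $\Theta$ that completes $(\partial h/\partial x)g$ to an invertible matrix at $x_0$. Near $x_0$,
$$v:=\Big(\frac{\partial h}{\partial x}(f+gu),\ \Theta u\Big)\in\mathbb R^m$$
is an invertible affine change of input. In terms of $v$, write the dynamics as $\dot x=F(x,v)$ and the cost as $\ell(x,v)$. Both are analytic, and $\nabla^2_{vv}\ell\succeq\mu_0I$ for some $\mu_0>0$.

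For a trajectory from $x_0$, set $q(t):=\int_0^tv$. Then $h(x(t))-h(x_0)$ is the first block of $q(t)$. Moreover, $\omega(x(t))$ is an analytic function of $t$ that does not depend on the input. Consequently $b_i(x(t))=\tilde\beta_i(t,q(t))$ for fixed analytic functions $\tilde\beta_i$.

Let $\varphi_j(t,s)$ be the local flow of $\dot s=-\alpha_j(s)$. For $i\in I_j$, define
$$y_i(t,q):=\varphi_j(-t,\tilde\beta_i(t,q))-B_j(x_0),\qquad\zeta_i:=\nabla_qy_i,\qquad Y_i(t,q,v):=\partial_ty_i+\langle\zeta_i,v\rangle.$$
We have $y_i(0,0)=0$, $\partial_s\varphi_j>0$, and $\partial_t\varphi_j=-\alpha_j(s)\partial_s\varphi_j$. The following therefore hold along every trajectory from $x_0$, for small $t$.

- **(N1)** For every input $u$ and the corresponding $v$, one has $Y_i(t,q(t),v)=\rho_i(t)G_i(x(t),u)$, where $\rho_i(t)>0$.
- **(N2)** The index $i$ is active at $x(t)$ exactly when $y_i(t,q(t))$ is maximal in its group.

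Let $v_0$ correspond to $\kappa^*(x_0)$, and set
$$\mathcal T:=\{i:Y_i(0,0,v_0)=0\},\qquad H:=\nabla^2_{vv}\ell(x_0,v_0).$$
If $\bar v$ is strictly feasible at $x_0$, a large multiple $d$ of $\bar v-v_0$ satisfies
$$\langle\zeta_i(t,q),d\rangle<-1\qquad\text{for }i\in\mathcal T\text{ and }(t,q)\text{ near }(0,0).\tag{3}$$

### B. Construction of an Analytic Solution

We first solve a problem that constrains the values of the $y_i$ instead of their derivatives:
$$\begin{gathered}\dot x=F(x,\dot q),\qquad\nabla_v\ell(x,\dot q)+\sum_{i\in\mathcal T}\lambda_i\zeta_i(t,q)=0,\\ \lambda_i\ge0,\qquad y_i(t,q)\le0,\qquad\lambda_iy_i(t,q)=0\qquad(i\in\mathcal T),\end{gathered}\tag{4}$$
with $q(0)=0$, $\dot q(0)=v_0$, and $x(0)=x_0$.

**Lemma 2.** *Problem (4) has a solution in formal power series for which the vectors $\zeta_i(t,q)$ with $\lambda_i\ne0$ are linearly independent over $\mathbb K$.*

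*Proof.* Consider analytic functions $q=v_0t+O(t^2)$, $\lambda_i\ge0$, and $c_i\ge0$, with $\lambda_ic_i=0$ for $i\in\mathcal T$. Let $x$ solve $\dot x=F(x,\dot q)$ from $x_0$, and put $e:=\nabla_v\ell(x,\dot q)$. We say that $(q,\lambda,c)$ has *level* $k\ge2$ if
$$\rho:=e+\sum_i\lambda_i\zeta_i=O(t^{k-1}),\qquad\varepsilon_i:=y_i+c_i=O(t^{2k-2}),$$
where $y_i$ and $\zeta_i$ are evaluated at $(t,q(t))$. Level 2 is attained by $q=v_0t$, $c=0$, and a constant Karush–Kuhn–Tucker (KKT) multiplier at $x_0$.

Given a triple of level $k$, consider for small $t>0$ the program
$$\min_z\ \frac k{2t}\langle Hz,z\rangle+\langle e,z\rangle\quad\text{s.t.}\quad c_i':=-y_i-\langle\zeta_i,z\rangle\ge0\quad(i\in\mathcal T).$$
It is feasible by (3). Its KKT conditions are
$$\frac ktHz+e+\sum_i\lambda_i'\zeta_i=0,\qquad\lambda_i'\ge0,\quad c_i'\ge0,\quad\lambda_i'c_i'=0.\tag{5}$$
By Lemma A.1, we may choose $\lambda'$ with linearly independent gradients on its support. One such support occurs along a sequence $t\downarrow0$. For that support, the equalities in (5) form a linear system with a meromorphic solution. By (P1), this solution satisfies all of (5) for every small $t>0$.

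Pairing (5) with $d$ gives
$$\sum_i\lambda_i'\le C(1+|z|/t).\tag{6}$$
Next, rewrite the first equation in (5) as
$$\frac ktHz+\rho+\sum_i(\lambda_i'-\lambda_i)\zeta_i=0$$
and pair it with $z$. We have $\langle\zeta_i,z\rangle=c_i-c_i'-\varepsilon_i$ and
$$(\lambda_i'-\lambda_i)(c_i-c_i')=\lambda_i'c_i+\lambda_ic_i'\ge0.$$
Using (6) and $k\ge2$, we obtain
$$|z|^2\le Ct^k|z|+Ct^{2k-1}(1+|z|/t)\le Ct^k|z|+Ct^{2k-1}.$$
Thus $z=O(t^{k-1/2})$. By (P1), $z$ is analytic and $O(t^k)$. Then $\lambda'$ is bounded by (6), and hence analytic.

Replace $q$ by $q+z$. This changes $x$ and $\zeta_i$ by $O(t^k)$, and changes $e$ by $H\dot z+O(t^k)$. Since $\dot z-kz/t=O(t^k)$, equation (5) shows that the new residual $\rho$ is $O(t^k)$. Also,
$$y_i(t,q+z)+c_i'=O(|z|^2)=O(t^{2k}).$$
So $(q+z,\lambda',c')$ has level $k+1$.

The resulting sequences $q^{(k)}$ and $x^{(k)}$ converge in the sense of Definition 1 to power series $q$ and $x$ with $\dot x=F(x,\dot q)$. From now on, evaluate $y_i$, $\zeta_i$, and $e$ on these limits. Since $c_i^{(k)}\to-y_i$, we have $y_i\le0$. If $y_i\ne0$, complementarity gives $\lambda_i^{(k)}=0$ for large $k$. The multipliers have no poles, so
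$$s_k:=\sum_{i:\,y_i=0}\lambda_i^{(k)}\zeta_i\to-e.$$
By Lemma A.1, $s_k$ is a nonnegative combination over $\mathbb K$ of independent vectors $\zeta_i$ with $y_i=0$. The same vectors occur along a subsequence. Applying a fixed left inverse shows that the coefficients converge to some $\lambda_i\ge0$, and $\sum_i\lambda_i\zeta_i=-e$. Finally, (3) gives $\sum_i\lambda_i\le\langle e,d\rangle$ in $\mathbb K$, so no $\lambda_i$ has a pole. ∎

**Lemma 3.** *The power series in Lemma 2 converge near $t=0$.*

*Proof.* Let $J:=\{i:\lambda_i\ne0\}$, $y:=(y_i)_{i\in J}$, and $Z:=\partial y/\partial q$. Then $y(t,q)=0$, and $Z(t,q)$ has full row rank over $\mathbb K$. Choose a maximal minor of least order $a$, and put $L:=a+2$. If $J$ is empty, take $a=0$ and omit all terms involving $y$ or $\lambda$.

Let $q^0,x^0,\lambda^0$ be the truncations of the series at degree $2L$. Let $Z_1$ be the square submatrix of $Z(t,q^0)$ corresponding to the chosen minor. Its determinant has order $a$, and the other maximal minors have order at least $a$. By Cramer's rule, $t^aZ_1^{-1}$ and $Z_1^{-1}Z(t,q^0)$ are analytic. The value $\hat Z$ of the latter at zero contains an identity block, so it has full row rank.

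Define power series $z,\xi,p,\eta$, all without constant term, by
$$q=q^0+t^Lz,\qquad x=x^0+t^L\xi,\qquad p=t\dot z+Lz,\qquad\eta=t^{1-L}Z_1^\top(\lambda-\lambda^0).$$
Then $\dot q=\dot q^0+t^{L-1}p$. Below, each $R_k$ is an analytic function of $(t,z,\xi,p,\eta)$ near the origin.

Since $y(t,q^0)=O(t^{2L})$, Taylor expansion gives
$$\Psi(t,z):=t^{-L}Z_1^{-1}y(t,q^0+t^Lz)=\hat Zz+tR_0(t,z).$$
Applying $t\frac d{dt}+L$ to the identity $\Psi(t,z(t))=0$ yields
$$\hat Zp=tR_1.\tag{7}$$
The truncations satisfy the first line of (4) up to $O(t^{2L})$, and $\partial_z\Psi=Z_1^{-1}Z$. Hence
$$\nabla_v\ell(x,\dot q)+Z^\top\lambda^0=t^{L-1}(Hp+tR_2),\qquad Z^\top(\lambda-\lambda^0)=t^{L-1}(\partial_z\Psi)^\top\eta.$$
The first line of (4) thus becomes
$$Hp+\hat Z^\top\eta=tR_3,\qquad t\dot\xi+L\xi=\partial_vF(x_0,v_0)p+tR_4.\tag{8}$$
The matrix $\begin{pmatrix}H&\hat Z^\top\\ \hat Z&0\end{pmatrix}$ is invertible. By Lemma A.2, equation (7) and the first equation in (8) determine $(p,\eta)$ as an analytic function of $(t,z,\xi)$. This function vanishes at $t=0$. Therefore $w:=(z,\xi)$ satisfies $t\dot w+Lw=tW(t,w)$ with $W$ analytic, and $w$ converges by Lemma A.3. It follows that $\eta$, $q$, $x$, and $\lambda$ converge. ∎

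### C. Comparison with Arbitrary Solutions

Let $(q,x,\lambda)$ be the analytic solution of (4) just constructed.

**Lemma 4.** *Let $\tilde v$ be bounded and measurable, let $\tilde q=\int_0^t\tilde v$, and let $\tilde x$ solve $\dot{\tilde x}=F(\tilde x,\tilde v)$ from $x_0$. Suppose that, for almost all small $t>0$,*

1. *$y_i(t,\tilde q(t))\le0$ for all $i$;*
2. *$\ell(\tilde x(t),\tilde v(t))\le\ell(\tilde x(t),v)$ whenever $Y_i(t,\tilde q(t),v)\le0$ for all $i$.*

*Then $\tilde q=q$ and $\tilde x=x$ for small $t\ge0$.*

*Proof.* All estimates are for small $t>0$. Put
$$z:=\tilde q-q,\qquad S(t):=\int_0^t|\dot z|^2,\qquad\delta:=|z|+|\tilde x-x|.$$
Then $|z|\le Ct$. The Gronwall and Cauchy–Schwarz inequalities give
$$\delta^2\le CtS.\tag{9}$$
Along the analytic solution, write $c_i(t):=-y_i(t,q(t))$, $\zeta_i(t):=\zeta_i(t,q(t))$, and $e:=\nabla_v\ell(x,\dot q)$. We have
$$y_i(t,q(t)+r)=-c_i+\langle\zeta_i,r\rangle+R_i(t,r),\tag{10}$$
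where $|R_i|+|\partial_tR_i|\le C|r|^2$ and $|\nabla_rR_i|\le C|r|$.

*Step 1: Decomposition of the error.* By hypothesis 1, (3), and (10), there are constants $C_1,C_2$ such that $z':=z+C_1|z|^2d$ belongs to the polytope
$$Q(t):=\{r:\ |r|_\infty\le C_2t,\ \ \langle\zeta_i,r\rangle\le c_i\ \ \forall i\in\mathcal T\}.$$
Intersect $Q(t)$ with each closed orthant. Every vertex of such an intersection solves one of finitely many nonsingular linear systems with analytic coefficients. The solution of each system is meromorphic. By (P1), it belongs to the intersection either for all small $t>0$ or for none.

Thus there are finitely many nonzero analytic curves $r_l(t)\in Q(t)$ that include all nonzero vertices. Their orders $k_l$ are at least one. Using the vertices in an orthant containing $z'$, we obtain at each time
$$z'=\sum_l\theta_lr_l,\qquad\theta_l\ge0,\qquad\sum_l\theta_l\le1,\qquad\sum_l\theta_l|r_l|\le\sqrt m\,|z'|.\tag{11}$$
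The last bound holds because the $1$-norm is additive on an orthant. We will not need any regularity of $\theta_l$ in time.

*Step 2: A feasible velocity close to $\dot q$.* For a large constant $\Lambda$, define
$$w_l:=\dot r_l-(k_l/t-\Lambda)r_l.$$
Writing $r_l=t^{k_l}\hat r_l$ with $\hat r_l(0)\ne0$ shows that $|w_l|\le C|r_l|$. We claim that
$$\langle\dot\zeta_i,r_l\rangle+\langle\zeta_i,w_l\rangle\le\dot c_i\qquad(i\in\mathcal T).\tag{12}$$
The left side equals $\dot\phi-(k_l/t-\Lambda)\phi$, where $\phi:=\langle\zeta_i,r_l\rangle$ has constant sign.

If $\phi\ge0$, this expression is at most $\dot\phi$. Applying (P2) to $c_i-\phi$ gives $\dot\phi\le\dot c_i$.

If $\phi\le0$, the expression equals $t^{k_l}(\dot\psi+\Lambda\psi)$, where $\psi:=\langle\zeta_i,\hat r_l\rangle\le0$. This is nonpositive by (P2) when $\psi(0)=0$, and by taking $\Lambda$ large when $\psi(0)<0$. Since $\dot c_i\ge0$ by (P2), the claim follows.

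Let $w':=\sum_l\theta_lw_l$, so that $|w'|\le C|z|$. From (10)–(12) and $\dot c_i\ge0$, we get
$$Y_i(t,\tilde q,\dot q+w')=-\dot c_i+\langle\dot\zeta_i,z\rangle+\langle\zeta_i,w'\rangle+\partial_tR_i+\langle\nabla_rR_i,w'\rangle\le C_3|z|^2$$
for $i\in\mathcal T$. By (3), the vector $w:=w'+C_3|z|^2d$ satisfies $Y_i(t,\tilde q,\dot q+w)\le0$ for these indices. The same inequality holds for $i\notin\mathcal T$ by continuity, because $\dot q+w\to v_0$ as $t\downarrow0$.

*Step 3: An energy inequality.* Hypothesis 2 gives $\ell(\tilde x,\dot q+\dot z)\le\ell(\tilde x,\dot q+w)$. Expand both sides at $\dot q$, using strong convexity on the left and $\nabla_v\ell(\tilde x,\dot q)=e+O(\delta)$. After absorbing the term $C\delta|\dot z|$, we find
$$\langle e,\dot z\rangle+\tfrac{\mu_0}4|\dot z|^2\le\langle e,w'\rangle+C\delta^2.\tag{13}$$
Define the Lipschitz function $E:=\langle e,z\rangle+\frac{\mu_0}4S$. By (4),
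$$p_l:=\langle e,r_l\rangle=\sum_i\lambda_i\big(c_i-\langle\zeta_i,r_l\rangle\big)\ge0.$$
Hence (9) and (11) imply
$$E\ge\sum_l\theta_lp_l+\tfrac{\mu_0}8S\ge0.\tag{14}$$
By (13), almost everywhere,
$$\dot E\le\langle\dot e,z'\rangle+\langle e,w'\rangle+C\delta^2=\sum_l\theta_l\big(\dot p_l-(k_l/t-\Lambda)p_l\big)+C\delta^2.$$
Discard the terms with $p_l\equiv0$. Each remaining $p_l$ has order $k_l+a_l$ for an integer $a_l\ge0$, so $\dot p_l\le((k_l+a_l)/t+C)p_l$. Therefore
$$\dot E\le\frac1t\sum_la_l\theta_lp_l+CE,\qquad\theta_lp_l\le Ct^{a_l}\theta_l|r_l|\le Ct^{a_l+1}.\tag{15}$$

*Step 4: The energy vanishes.* Fix an integer $k\ge0$. Bound the terms with $a_l\le k$ by (14), and the others by the second estimate in (15). This gives
$$\dot E\le(k/t+C)E+K_kt^{k+1},$$
where $K_k=0$ if $k\ge a_l$ for every $l$.

If $E=o(t^k)$, multiplying by $t^{-k}\exp(-Ct)$ and integrating from zero yields $E\le CK_kt^{k+2}$. Since $E=o(1)$, induction gives this bound for every $k$. For large $k$, it reads $E\le0$. By (14) and (9), $S=0$ and $\delta=0$. ∎

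### D. Uniqueness of the Optimal Safe Trajectory

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then, from each $x_0\in\Omega$, the system $\Sigma_{\kappa^*}$ has exactly one maximal solution $x:[0,T^*)\to\Omega$. Moreover:*

1. *Each $t\in[0,T^*)$ has an $\varepsilon>0$ such that $x$ and $\kappa^*\circ x$ are analytic on $[t,t+\varepsilon]$. If $x$ stays in a compact subset of $\Omega$, then $T^*=\infty$.*
2. *If $\alpha_j\ge0$ on $[0,\infty)$, then solutions starting in $\{B_j\le0\}$ remain there.*
3. *If all groups are singletons, solutions are also unique backward in time. Each compact subinterval of $[0,T^*)$ then splits into finitely many closed intervals on which $x$ and $\kappa^*\circ x$ are analytic, and the set of tight constraints changes finitely often on it.*

*Proof.* We first show that the analytic solution of (4) solves $\Sigma_{\kappa^*}$ for small $t$. We have $Y_i(t,q,\dot q)\le0$ by (P2) for $i\in\mathcal T$, and by continuity for the other indices. Thus $y_i\le0$ for all $i$, and $\dot q$ is feasible by (N1). If $\lambda_i\not\equiv0$, then $y_i\equiv0$. In that case $i$ is active by (N2), and its constraint is tight. So (4) supplies the KKT conditions of (2), which are sufficient for optimality.

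Let $\tilde x$ be any solution from $x_0$. Its input is bounded for small times by Lemma 1. For each group, $\max_iy_i(t,\tilde q(t))$ is Lipschitz. Almost everywhere, its derivative equals that of a maximizing term, which is nonpositive by (N1) and (N2). This verifies hypothesis 1 of Lemma 4. An input satisfying all the inequalities $Y_i\le0$ satisfies the active ones, so hypothesis 2 holds as well. Hence $\tilde x=x$ for small times.

Local existence and uniqueness now hold at every state. They give a unique maximal solution with the analyticity in item 1. If $T^*<\infty$ and the solution stays in a compact set, it is Lipschitz by Lemma 1. It then has a limit in $\Omega$ and can be extended, a contradiction.

Item 2 follows from $\frac d{dt}B_j(x)\le-\alpha_j(B_j(x))$, which holds almost everywhere.

For item 3, replace $f,g,b_i,\alpha_j(s)$ by $-f,-g,-b_i,\alpha_j(-s)$. With singleton groups, this preserves $G_i$, $\kappa^*$, and Assumptions 1–3, and it reverses time. Solutions are therefore unique backward and analytic to the left of every time. Compactness gives the finite partition. On each piece, $G_i(x,\kappa^*(x))$ is analytic in time, so it vanishes identically or has finitely many zeros. ∎

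## V. Guaranteeing Convergence of Continuous Safe Control Laws

The approach of [1] replaces $D$ by a continuous map $\widetilde{\mathcal U}\subset D$. The next result shows that the motion becomes independent of this choice as the approximation improves. Its closure argument is modeled on the theory of slow viable solutions [13].

**Definition 3** (Exhaustion). Let $X\subset\Omega$ be compact. Maps $\widetilde{\mathcal U}_\nu:X\rightrightarrows\mathbb R^m$ with closed convex values *exhaust* $D$ if $\widetilde{\mathcal U}_\nu\subset D$ and the following holds. Whenever $u$ is strictly feasible at $x\in X$, it belongs to $\widetilde{\mathcal U}_\nu(x')$ for all large $\nu$ and all $x'\in X$ in a fixed neighborhood of $x$.

The constant sequence $D$ is an exhaustion. So is
$$\widetilde{\mathcal U}_\nu(x)=\{u:G_i(x,u)\le\nu(B_j(x)-b_i(x))\quad\forall j,\ \forall i\in I_j\}.$$
For large $\nu$, these inequalities are strictly feasible on $X$. Their minimizer is then continuous by the argument of Lemma 1.

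**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $x$ solve $\Sigma_{\kappa^*}$ on $[0,T]$, and let $X\subset\Omega$ be a compact neighborhood of $x([0,T])$. Let $\kappa_\nu$ minimize $\mathcal L$ over an exhaustion $\widetilde{\mathcal U}_\nu$ of $D$ on $X$. Let $x_\nu$ solve $\Sigma_{\kappa_\nu}$ until time $T$ or until it first reaches $\partial X$, with $x_\nu(0)\to x(0)$.*

*Then $x_\nu$ is defined on $[0,T]$ for large $\nu$, $x_\nu\to x$ uniformly, and $\kappa_\nu\circ x_\nu\to\kappa^*\circ x$ in $L^2$. In particular, solutions of $\Sigma_{\kappa^*}$ depend continuously on the initial state.*

*Proof.* As in Lemma 1, the feedbacks $\kappa_\nu$ are defined and uniformly bounded on $X$ for large $\nu$, and
$$\limsup_{\nu\to\infty,\ x'\to\bar x}\mathcal L(x',\kappa_\nu(x'))\le V(\bar x)\qquad(\bar x\in X).\tag{16}$$
Let $T_\nu$ be the final time of $x_\nu$, and put $u_\nu:=\kappa_\nu\circ x_\nu$. Extend both as constants after $T_\nu$. Any subsequence has a further subsequence along which $T_\nu\to T'$, $x_\nu\to\tilde x$ uniformly, and $u_\nu\to\tilde u$ weakly in $L^2$. The pair $(\tilde x,\tilde u)$ solves (1) on $[0,T']$.

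The integrated inequalities $\frac d{dt}B_j\le-\alpha_j(B_j)$ pass to the limit. At almost every time, the derivative of $B_j\circ\tilde x$ equals that of each active $b_i\circ\tilde x$, since their difference attains its minimum there. Hence $\tilde u\in D(\tilde x)$ almost everywhere.

Strong convexity gives
$$\mathcal L(x_\nu,u_\nu)\ge\mathcal L(x_\nu,\tilde u)+\langle\nabla_u\mathcal L(x_\nu,\tilde u),u_\nu-\tilde u\rangle+\tfrac\mu2|u_\nu-\tilde u|^2.$$
Integrating and using (16) with Fatou's lemma, we obtain
$$\int_0^{T'}V(\tilde x)\ge\int_0^{T'}\mathcal L(\tilde x,\tilde u)+\frac\mu2\limsup_\nu\int_0^{T'}|u_\nu-\tilde u|^2.$$
Since $\mathcal L(\tilde x,\tilde u)\ge V(\tilde x)$, the convergence is strong and $\tilde u=\kappa^*(\tilde x)$ almost everywhere. Theorem 1 gives $\tilde x=x$ on $[0,T']$. Thus $x_\nu(T_\nu)$ converges to an interior point of $X$, which forces $T_\nu=T$ eventually. The limit does not depend on the subsequence, so the whole sequence converges. ∎

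## VI. Necessary Conditions and Examples

### A. Systems for Which Every Analytic Barrier Gives Uniqueness

**Theorem 3.** *Let $f$ and $g$ be analytic, with $g$ of constant rank at least two. The following are equivalent.*

1. *All brackets $[f,g_k]$ and $[g_k,g_l]$ take values in $\operatorname{im}g$.*
2. *On every open subset of $\Omega$, for all barriers, rates, and costs satisfying Assumptions 1 and 2, $\Sigma_{\kappa^*}$ has a unique maximal solution from each state.*

*If item 1 fails at $x_0$, a continuum of solutions leaves $x_0$ for some such problem near $x_0$ with two analytic barriers, rates $\alpha_j(s)=s$, and cost $\frac12|u-u_{\rm nom}(x)|^2$.*

*Proof.* Assume item 1. The analytic Frobenius theorem gives local coordinates $(h,\omega)$ with $\operatorname{im}g=\ker(\partial\omega/\partial x)$. The condition on $[f,g_k]$ implies that $(\partial\omega/\partial x)f$ has zero derivative along every $g_k$, so it depends only on $\omega$. Assumption 3 then holds for all analytic $b_i$, and Theorem 1 applies.

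Now suppose item 1 fails at $x_0$. There are constant inputs $u_0,u_1$ such that $X:=f+gu_0$ and $Y:=gu_1$ satisfy $[X,Y](x_0)\notin\operatorname{im}g(x_0)$. Since the rank is at least two, a small change of $u_0,u_1$ makes $X(x_0)$ and $Y(x_0)$ independent.

Choose a hyperplane through $x_0$ whose tangent space contains $Y(x_0)$, but neither $X(x_0)$ nor all of $\operatorname{im}g(x_0)$. Flowing from it along $X$ gives analytic coordinates $(s,\xi)$ centered at $x_0$. With $u=u_0+w$, the system becomes
$$\dot s=1+\langle\gamma,w\rangle,\qquad\dot\xi=\hat gw,$$
where $\gamma(0)\ne0$ and $\langle\gamma(0),u_1\rangle=0$.

Let $\Pi$ be the orthogonal projector onto $\gamma^\perp$. The matrix $\Gamma:=\hat g\Pi$ has constant rank near zero. Put $\Gamma_0:=\Gamma(0)$ and $\Gamma_1:=\partial_s\Gamma(0)$. Since $\Pi(0)u_1=u_1$,
$$(0,\Gamma_1u_1)=[X,g\Pi u_1](x_0)\equiv[X,Y](x_0)\pmod{\operatorname{im}g(x_0)}.$$
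Thus $\Gamma_1u_1\notin\operatorname{im}\Gamma_0$. Choose $\pi_0$ with $\Gamma_0^\top\pi_0=0$ and $c:=\Gamma_1^\top\pi_0\ne0$. We have $\Gamma(s,0)^\top\pi_0/s\to c$, and $\operatorname{im}\Gamma^\top$ varies continuously. Hence $c=\Gamma_0^\top\pi_1$ for some $\pi_1$.

Define
$$\pi(s):=\pi_0-\tfrac34s\pi_1,\qquad\psi:=\langle\pi(s),\xi\rangle,\qquad a:=\Gamma^\top\pi(s).$$
Then $a\perp\gamma$ and $a(s,0)=sc/4+O(s^2)$. For a scalar analytic function $\chi$,
$$\dot\psi=-\tfrac34\langle\pi_1,\xi\rangle+\langle a+\chi\gamma,w\rangle.$$
Scale $\pi_0$ and $\pi_1$ together so that $|\chi|<1$ near zero.

Take the barriers $B_\pm:=-\exp(-s\mp\psi)$, identity rates, and the cost $\frac12|w-\gamma|^2$. The constraints are $\langle\gamma,w\rangle\pm\dot\psi\le0$, and $w=-\gamma(0)$ is strictly feasible near $x_0$. Where $a\ne0$, the input
$$w=\vartheta a,\qquad\vartheta:=\frac{3\langle\pi_1,\xi\rangle}{4|a|^2},$$
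makes both constraints tight. It satisfies stationarity with multipliers $(1+\vartheta\chi\mp\vartheta)/2$, so it is optimal whenever $|\vartheta|\le\frac12$. In that region, the closed loop is $\dot s=1$, $\dot\xi=\vartheta\Gamma a$.

Substitute $s=t$ and $\xi=t^3\eta$. For bounded $\eta$ and small $t>0$, we have $a\ne0$ and $\vartheta=O(t)$. The equation becomes
$$t\dot\eta+3(I-P)\eta=tR(t,\eta),\qquad P\eta:=\frac{\langle\pi_1,\eta\rangle}{|c|^2}\Gamma_0c,$$
with $R$ analytic. The map $P$ is a rank-one projector, because $\langle\pi_1,\Gamma_0c\rangle=|c|^2$. For every $\eta_0\in\operatorname{im}P$ with $|\eta_0|\le1$, the contraction principle solves
$$\eta(t)=\eta_0+\int_0^t\big[P+(\tau/t)^3(I-P)\big]R(\tau,\eta(\tau))\,d\tau$$
on a common short interval. Different values of $\eta_0$ give different solutions of $\Sigma_{\kappa^*}$ from $x_0$. ∎

### B. Examples

**Example 1** (Collision avoidance). Consider any number of planar robots $\dot p_k=u_k$, with bounds $|u_k|_\infty\le1$. For each pair, use the barrier $\Delta^2-|p_k-p_l|^2$, where $\Delta>0$, with rate $\alpha(s)=s$. Minimize the distance to an analytic nominal feedback.

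At every configuration $p$ with all distances at least $\Delta$, the dilation $u=\varepsilon p$ is strictly feasible for small $\varepsilon>0$. By Remark 1 and Theorem 1, the solution from such a configuration is unique, safe, complete, and piecewise analytic. Independence of the constraints can fail: seven hexagonally packed robots have twelve contacts, whose gradients span at most eleven dimensions.

The same theorem applies to the safe gradient flow [15] for an analytic objective and analytic inequality constraints satisfying the Mangasarian–Fromovitz condition on the feasible set. A small multiple of a Mangasarian–Fromovitz direction is strictly feasible there.

**Example 2** (The role of analyticity). Let $\dot s=1$, $\dot x_1=u_1$, and $\dot x_2=u_2$. Use the two barriers $x_1\pm a(s)x_2$ with rate zero, and the cost $(u_1-1)^2+u_2^2$. The constraints reduce to
$$u_1+|a'x_2+au_2|\le0,$$
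a strictly feasible program of Robinson's type. For $a\ge0$ and $x_2\ge0$, direct minimization gives
$$\dot x_2=-\operatorname{sgn}(a')\min\left\{\frac{|a'|x_2}{a},\ \frac{a(1+|a'|x_2)}{1+a^2}\right\},\tag{17}$$
with value zero when $a=0$. The first entry applies when $|a'|x_2\le a^2$, and then $ax_2$ is constant.

For $a(s)=-s$, Theorem 1 applies. The solution from $(s,x_2)=(-1,\delta^3)$ satisfies $x_2=\delta^3/|s|$ until $s=-\delta$, so $x_2\ge\delta^2$ at $s=0$. Since $x_2=0$ is invariant, the time-one map is not Lipschitz. Theorem 1 therefore cannot follow from a Lipschitz or one-sided Lipschitz estimate on the closed loop.

We next choose a smooth $a$ for which uniqueness fails. Put $\eta_*:=2^{-10}$. Take a smooth function $\phi$ supported in $[0,1]$ that increases to one on $[0,\eta_*/4]$, equals one until $1/2$, and then decreases with $|\phi'|\le4$. Set
$$a(s):=2^{-k}\phi\Big(\frac{s-1/(k+1)}{l_k}\Big)\quad\text{on }\Big[\frac1{k+1},\frac1k\Big],\qquad l_k:=\frac1{k(k+1)},$$
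for $k\ge k_0$, and $a:=0$ elsewhere. This function is $C^\infty$. Choose $k_0\ge3$ so large that $|a'|x_2\le1$ along the solutions considered below.

On the $k$th interval, let $\eta:=2^kx_2/l_k$, and suppose $\eta\ge\eta_*$ on entry. While $a$ rises, (17) gives $|\dot x_2|\le2a$, so $\eta$ loses at most $\eta_*/2$. Afterwards $\eta$ is nondecreasing, and $\phi\eta$ is constant as long as $\phi\ge\frac18$ and $\eta\le4\eta_*$. Hence $\eta\ge4\eta_*$ on exit. The scale $2^{-k}l_k$ grows by a factor of at most four on the next interval, so the entry condition is reproduced.

Start solutions at $(1/(k+1),0,\eta_*2^{-k}l_k)$. All of them reach $s=1/k_0$ with $x_2\ge\eta_*2^{-k_0}l_{k_0}$. The feedback is continuous, so a subsequence converges to a solution from the origin as $k\to\infty$. This solution differs from the solution $(t,0,0)$.

**Example 3** (Minima). Let $\dot x=u$ in the plane, with $B=\min\{x_1,x_2\}$, $\alpha(s)=s$, and cost $|u-(1,1)|^2$. This models a corner of the rectangular obstacle in [1]. The Clarke constraint is strictly feasible, yet $(t,0)$, $(0,t)$, and the constant zero are all solutions from the origin. Theorem 1 thus does not extend to minima of analytic functions.

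## VII. Conclusion

For analytic problems with strongly convex cost, strict feasibility makes the optimal safe trajectory unique when the barriers are finite maxima of analytic functions of a fully actuated output and an exogenous state. Continuous designs that exhaust the safe inputs converge to this trajectory. Theorem 3 shows that some structural assumption is necessary. It remains open whether switching times can accumulate from the left for nonsmooth maxima, and which high-order barriers and hard input constraints preserve uniqueness.

## Appendix

We recall three classical facts.

**Lemma A.1** (Carathéodory). *Over an ordered field, a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.*

Indeed, one subtracts a multiple of a linear dependence until a coefficient vanishes, and repeats.

**Lemma A.2** (Analytic implicit function theorem [16]). *Let $\Phi(w,p)$ be analytic near zero, with $\Phi(0)=0$ and $\partial_p\Phi(0)$ invertible. Its zero set is locally the graph of an analytic map $p=P(w)$. Formal power series without constant terms that solve $\Phi=0$ also satisfy $p=P(w)$.*

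The last assertion follows by writing $\Phi=A(w,p)(p-P(w))$ with $A(0)$ invertible.

**Lemma A.3** (Briot–Bouquet, special case). *If $L\ge0$ and $W$ is analytic near zero, every formal power series solution of $t\dot w+Lw=tW(t,w)$ with $w(0)=0$ converges.*

Indeed, $(k+L)w_k$ is the coefficient of $t^{k-1}$ in $W(t,w)$. Let $\overline W$ be obtained by taking absolute values of the Taylor coefficients of $W$. By induction, $w$ is majorized by the analytic solution of $\dot{\overline w}=\overline W(t,\overline w)$, $\overline w(0)=0$.
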